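# Tight Lower Bounds for Norm Estimation in Terms of the Dvoretzky Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show lower bounds for $(1+\epsilon)$-approximating an arbitrary norm on $\mathbb R^n$ in terms of its Dvoretzky dimension $k$, the largest dimension of a subspace on which the norm is Euclidean up to a factor of 2. Let $\epsilon\le 1/2$, let $\delta\le1/3$ be the failure probability, and let $M\ge n^{C_0}$ for an absolute constant $C_0$. Every one-pass turnstile algorithm for vectors in $\{-M,\dots,M\}^n$ uses $\Omega(\min\{n,(n/k)\epsilon^{-2}\log(1/\delta)\}\log M)$ bits. The norm needs no symmetry and may be arbitrarily ill-conditioned. Every linear sketch over the reals has $\Omega(\min\{n,(n/k)(\epsilon^{-2}\log(1/\delta)+\log(n/k))\})$ rows. Neither bound can be improved as a function of these parameters: for all $256\ln n\le k\le n$ we construct norms, depending on the parameters, which have Dvoretzky dimension at most $k$ and attain them. For $\ell_p$ with constant $p>2$, where $k=\Theta(n^{2/p})$, we recover the bounds of Li and Woodruff in this range of $M$. We also raise their lower bound for the cascaded moment $\ell_2(\ell_0)$ from $\Omega(\sqrt n/\epsilon)$ to $\Omega(\sqrt n/\epsilon^2)$, for small $\epsilon$ and matrices with $n$ rows and at least $\max\{\sqrt n,\epsilon^{-2}\}$ columns. This is optimal up to logarithmic factors.

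## 1 Introduction

A turnstile stream describes a vector $x\in\mathbb Z^n$, initially zero, by a sequence of integer increments and decrements to its coordinates. The coordinates are promised to stay between $-M$ and $M$. Fix a normed space $X=(\mathbb R^n,\|\cdot\|)$. An algorithm *$(\epsilon,\delta)$-estimates* the norm if, on every input, its output lies in $[(1-\epsilon)\|x\|,(1+\epsilon)\|x\|]$ with probability at least $1-\delta$. We write $S_X(\epsilon,\delta,M)$ for the least number of bits with which this can be done in one pass. In the related sketching model, $x$ is real and the estimate is computed from a random matrix $A$ and the product $Ax$. We write $s_X(\epsilon,\delta)$ for the least number of rows of $A$. Throughout, $n\ge2$, $0<\epsilon\le1/2$, $0<\delta\le1/3$ and $\lambda=\ln(1/\delta)$.

For $\ell_p$ with constant $p>2$ and $\epsilon=\Omega(n^{-1/p})$, Li and Woodruff [LW13] proved lower bounds of $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ bits and $\Omega(n^{1-2/p}\epsilon^{-2})$ rows. These match an algorithm of Ganguly [Gan11] for small $\epsilon$. In the first bound, the costs of dimension, accuracy and entry size multiply, and Li and Woodruff expected their method to apply to other problems. We show that such a product bound holds for every norm, and we determine its best possible form.

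The relevant parameter is the *Dvoretzky dimension* $k(X)$. It is the largest dimension of a subspace $E$ carrying an inner product norm $|\cdot|_E$ with $|x|_E\le\|x\|\le2|x|_E$ on $E$. It is always $\Omega(\log n)$, and $k(\ell_p^n)=\Theta(n^{2/p})$ for constant $p\ge2$ [FLM77, MS86]. Thus the factor $n^{1-2/p}$ above is $n/k$, and the threshold $n^{-1/p}$ is $1/\sqrt k$. Table 1 compares our lower bounds with earlier ones.

| Source | Norms | Bits | Rows |
|---|---|---|---|
| [KNW10a, JW13] | $\ell_p$, $p\le2$ | $\epsilon^{-2}\lambda\log M$ | |
| [LW13] | $\ell_p$, $p>2$ | $n^{1-2/p}\epsilon^{-2}\log M$ | $n^{1-2/p}\epsilon^{-2}$ |
| [ANPW13] | $\ell_p$, $p>2$ | | $n^{1-2/p}\log n$ |
| [GW18] | $\ell_p$, $p>2$ | | $n^{1-2/p}(\epsilon^{-2}\lambda+(\lambda/\epsilon)^{2/p}\log n)$ |
| [BBC+17] | symmetric | $\mathrm{mmc}^2$ | |
| **This paper** | **all** | $\frac nk\epsilon^{-2}\lambda\log M$ | $\frac nk(\epsilon^{-2}\lambda+\log\frac nk)$ |

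Table 1: Lower bounds up to constant factors, within the parameter ranges of the cited papers and capped at $n\log M$ bits or $n$ rows. Here mmc is the maximum modulus of concentration.

The closest earlier work beyond $\ell_p$ is that of Błasiok et al. [BBC+17]. They characterize the space complexity of symmetric norms up to $\mathrm{poly}(\epsilon^{-1}\log n)$ factors and point out the connection with Dvoretzky's theorem. For general norms, Andoni, Krauthgamer and Razenshteyn [AKR18] derive lower bounds from non-embeddability. Neither lower bound grows with $1/\epsilon$ or $M$. We prove that for $256\ln n\le k\le n$ and $M\ge n^{C_0}$,

$$\min_{X:\,k(X)\le k}S_X(\epsilon,\delta,M)=\Theta\Big(\min\Big\{n,\ \frac nk\cdot\frac{\lambda}{\epsilon^2}\Big\}\log M\Big).\tag{1}$$

In the sketching model, for the same range of $k$, the answer has one more term:

$$\min_{X:\,k(X)\le k}s_X(\epsilon,\delta)=\Theta\Big(\min\Big\{n,\ \frac nk\Big(\frac{\lambda}{\epsilon^2}+\log\frac nk\Big)\Big\}\Big).\tag{2}$$

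The lower bounds hold for every value of $k(X)$. They say that a small, accurate sketch can exist only if the space has a large, nearly Euclidean subspace.

These statements are tight over the class of norms with a given Dvoretzky dimension. Individual norms can be harder: the operator norm of $d\times d$ matrices has $k=\Theta(d)$ but needs $\Omega(d^2)$ rows [LNW14]. Some assumption on $M$ is necessary, since for $M=1$ estimating $\|x\|_\infty$ is just testing whether $x=0$. The restriction to one pass is also necessary, in view of the two-pass algorithm for $\ell_p$ in [WZ21].

Appendix B treats cascaded moments. For $\ell_p(\ell_q)$ with constants $p,q\ge2$ and $M$ as above, (1) multiplies the bound of [LW13] by $\lambda\log M$. Such a factor appears in [LLWZ22] for linear sketches, without the $\epsilon^{-2}$. A separate short argument settles the dependence on $\epsilon$ for $\ell_2(\ell_0)$, which is not a norm, on sufficiently wide matrices.

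**Our Approach:** We start from the main idea of [LW13]. A last player, Charlie, adds a large spike, after which a small change in the direction of the spike becomes visible in the norm. Classical results in convex geometry supply $n/2$ directions in any normed space such that Gaussian noise in these directions has norm $O(\sqrt k)$. By convexity, a spike of height $\Theta(\sqrt k)$ then exposes a shift of size $O(\epsilon\sqrt k+\sqrt\lambda)$. This gives the first term of (2), and a $\chi^2$ calculation as in [ANPW13] gives the second.

In a stream we produce the noise and the shift together, by summing the random signs of many players and biasing one direction. The resulting problem is an augmented version of Shamir's hide-and-seek problem [Sha14], and is related to the coin problem of [BGW20]. Its likelihood ratio factors over the players, which yields the factor $\lambda$ directly.

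The main obstacle is the factor $\log M$. For $\ell_p$ one stacks geometrically scaled copies of a hard instance [KNW10a, LW13]. For a general norm, the hard directions may have no useful approximation by integer vectors with entries at most $M$. We instead examine an integer box at every distance scale of the norm. At each scale, a maximum-volume choice, as in rank-revealing factorizations [GE96], finds a subspace in which short integer vectors are dense. These subspaces may all be small, but a covering argument shows that their dimensions add up to at least $n/2$. This suffices because passing to a subspace cannot increase the Dvoretzky dimension.

For the upper bounds we split the coordinates into blocks of size $\Theta(k)$. Estimating the largest Euclidean length of a block by a union bound would multiply $\epsilon^{-2}$ by $\log(n/k)$. We change this norm by a factor of at most 2 so that the two terms add instead. Our sketch measures a few random blocks more accurately than the others, in the spirit of precision sampling [AKO11].

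## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $t_+=\max\{t,0\}$. Implied constants are absolute unless stated otherwise. In the lower bounds, algorithms have free access to a random string $R$. We may assume there that $\delta\le1/144$, by taking the median of a constant number of copies.

**Probability.** We use Gaussian concentration and Talagrand's inequality in the following form, see [Led01].

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector or a uniform sign vector, and let $f$ be convex and $L$-Lipschitz. With probability at least $1-\delta$, we have $|f(\xi)-\mathbb Ef(\xi)|=O(L\sqrt\lambda)$.*

**Mutual Information.** Information and the Kullback–Leibler divergence $D$ are measured in nats. The following facts are standard, see [Tsy09, IS03].

**Proposition 1.**

1. *If a test distinguishes $\mu$ from $\nu$ with error at most $\gamma$ under each, then $D(\mu\|\nu)\ge\ln(1/(4\gamma))$. For $\gamma=3\delta$ and $\delta\le1/144$, this is at least $\lambda/2$.*
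2. *If $\xi$ is a uniform sign, then $\mathbb E(\mathbb E[\xi\mid Y])^2\le2I(\xi;Y)$.*
3. *If $\xi_1,\dots,\xi_N$ are independent, then $\sum_iI(\xi_i;Y)\le I(\xi_1,\dots,\xi_N;Y)$.*
4. *For a fixed vector $h$, $D(g\,\|\,g+h)=|h|^2/2$. If $h,h'$ are i.i.d. and independent of $g$, then $4d_{TV}^2(g,g+h)\le\mathbb Ee^{\langle h,h'\rangle}-1$.*

### 2.1 Euclidean Sections

The next statement collects theorems of John, Dvoretzky–Rogers and Milman, see [MS86, Pis89].

**Proposition 2.** *Every normed space $E$ of dimension $d\ge1$ has an inner product norm $|\cdot|_J$ such that*

1. *$\|x\|\le|x|_J\le\sqrt d\,\|x\|$ for all $x\in E$;*
2. *there are $\lceil d/2\rceil$ orthonormal vectors $z_i$ with $\|z_i\|\ge1/4$;*
3. *the standard Gaussian vector of this inner product satisfies $\mathbb E\|g\|=O(\sqrt{k(E)})$.*

From here through Section 5, we fix $X$ and put $k=k(X)$. Let $K$ be a sufficiently large absolute constant.

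**Definition 1.** *Vectors $v_1,\dots,v_N$ form a* system at scale $\rho$ *if*

$$\|v_i\|\ge\rho\ \text{ for all } i,\qquad\Big\|\sum_ia_iv_i\Big\|\le K\rho|a|\ \text{ for all }a\in\mathbb R^N,\qquad\mathbb E\Big\|\sum_ig_iv_i\Big\|\le K\rho\sqrt k .$$

By Jensen's inequality, a subfamily of a system is again a system.

**Lemma 2.** *Every subspace $E\subseteq X$ of dimension $d\ge1$ contains $\lceil d/2\rceil$ vectors $u_i$ with $\|u_i\|=1$ and the following property. For every $\rho>0$, any vectors $v_i$ with $\|v_i-2\rho u_i\|\le\rho/d$ form a system at scale $\rho$.*

*Proof.* Take $u_i=z_i/\|z_i\|$ in Proposition 2. Then $\|\sum a_iu_i\|\le4|a|$. The contraction principle and $k(E)\le k$ give $\mathbb E\|\sum g_iu_i\|=O(\sqrt k)$. Replacing $2\rho u_i$ by $v_i$ changes the three quantities in Definition 1 by at most $\rho$, $\rho|a|$ and $\rho$, respectively. □

### 2.2 Adding a Spike

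Let $K_1$ be a sufficiently large constant multiple of $K$, and put

$$t=4K_1\sqrt k,\qquad\Delta=50K_1^2(\epsilon\sqrt k+\sqrt\lambda).$$

Note that

$$\lambda/\Delta^2=\Omega(\min\{1,\ \lambda/(\epsilon^2k)\}).\tag{3}$$

**Lemma 3.** *Let $1\le\|v\|\le K_1$, and let $W$ be a random vector with $\mathbb E\|W\|\le K_1\sqrt k$. Suppose that for each fixed $y$, the variable $\|W+y\|$ is within $K_1\sqrt\lambda$ of its mean with probability at least $1-\delta$. Then there is a threshold $\theta$ with the following property. Let $b\in\{0,1\}$, and let $Z$ be any random variable with $\Pr\{|Z|>K_1\sqrt\lambda\}\le\delta$. Comparing $\theta$ with an $(\epsilon,\delta)$-estimate of the norm of*

$$x=W+(t+b\Delta+Z)v$$

*recovers $b$ with probability at least $1-3\delta$.*

*Proof.* The function $\phi(a)=\mathbb E\|W+av\|$ is convex. The triangle inequality gives $\phi(t)-\phi(0)\ge t-2K_1\sqrt k=t/2$ and $\phi(t)\le5K_1^2\sqrt k$. By convexity, $\phi(t+\Delta)\ge\phi(t)+\Delta/2$.

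With probability at least $1-3\delta$, the estimate is correct and $\|x\|$ is within $\kappa=2K_1^2\sqrt\lambda$ of $\phi(t+b\Delta)$. The resulting ranges of the estimate for $b=1$ and $b=0$ are separated by at least

$$(1-\epsilon)(\phi(t)+\Delta/2-\kappa)-(1+\epsilon)(\phi(t)+\kappa)\ \ge\ \Delta/4-2\epsilon\phi(t)-2\kappa\ >\ 0 .$$

Choose $\theta$ between them. □

## 3 Augmented Bias Problem

**Definition 2** (AUG-BIAS). *Let $\mathcal V$ be a finite set partitioned into levels $V_1,V_2,\dots$, and let $0<\beta\le1/2$. There are $T$ players with public randomness $R$, and player $j$ holds $\xi^j\in\{-1,1\}^{\mathcal V}$. In order, each writes one message of fixed length on a blackboard. Charlie then receives the transcript $\Pi$, an index $v\in V_\ell$, and the collection $\xi_{>\ell}$ of all signs on levels above $\ell$. He must distinguish two distributions of independent signs:*

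- *$\mu$, under which all signs are uniform;*
- *$\mu_v$, under which $\xi_v^1,\dots,\xi_v^T$ have mean $\beta$ and all other signs are uniform.*

*The protocol has error $\gamma$ if, for every $v$, he errs with probability at most $\gamma$ under each distribution.*

**Theorem 1.** *A protocol for AUG-BIAS with error $\gamma$ has a transcript of at least $|\mathcal V|\ln(1/(4\gamma))/(2\beta^2)$ bits.*

*Proof.* All expectations and mutual informations are taken under $\mu$. Fix $v\in V_\ell$. Let $Y_\ell=(R,\xi_{>\ell},\Pi)$ be Charlie's view, and put $\bar\xi_v^j=\mathbb E[\xi_v^j\mid Y_\ell]$.

The inputs consistent with a value of $Y_\ell$ form a product set across the players. Hence $\xi^1,\dots,\xi^T$ are independent given $Y_\ell$. The likelihood ratio of $Y_\ell$ under $\mu_v$ against $\mu$ is therefore

$$\mathbb E\Big[\prod_j(1+\beta\xi_v^j)\ \Big|\ Y_\ell\Big]=\prod_j(1+\beta\bar\xi_v^j).$$

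We have $\mathbb E\bar\xi_v^j=0$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Parts 1 and 2 of Proposition 1 now give

$$\ln\frac1{4\gamma}\le-\sum_j\mathbb E\ln(1+\beta\bar\xi_v^j)\le\beta^2\sum_j\mathbb E(\bar\xi_v^j)^2\le2\beta^2\sum_jI(\xi_v^j;Y_\ell).$$

Let $\xi_\ell$ denote all signs on level $\ell$, which are independent of $(R,\xi_{>\ell})$. Summing over $v$, and using part 3 and the chain rule, we obtain

$$|\mathcal V|\ln\frac1{4\gamma}\le2\beta^2\sum_\ell I(\xi_\ell;\Pi\mid R,\xi_{>\ell})\le2\beta^2H(\Pi).\qquad\square$$

## 4 Norms in a Data Stream

To embed AUG-BIAS in a stream, we need systems of short integer vectors at many scales.

**Definition 3.** *A* ladder *is a finite sequence $V_1,V_2,\dots$ of systems of vectors in $\mathbb Z^n$ whose scales satisfy $\rho_{\ell+1}\ge2\rho_\ell$. Its* size *is $\sum_\ell|V_\ell|$, and its* mass *is $\sum_\ell\sum_{v\in V_\ell}\|v\|_\infty$.*

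**Lemma 4.** *Let $Q\ge\max\{16,n^2\}$ be a power of two. Every norm on $\mathbb R^n$ has a ladder of size at least $(n/4)\log_2Q$ and mass at most $Q^7$.*

*Proof.* Distances, diameters and volumes in this proof refer to the norm $|\cdot|_J$ that Proposition 2 gives for $X$. For $j\in\mathbb Z$, put

$$D_j=\{x\in\{-Q,\dots,Q\}^n:\ |x|_J\le Q^{j+1}\},\qquad\tau_j=Q^j/4 .$$

Among the linearly independent subsets $U\subseteq D_j$, choose one, $U_j$, which maximizes $\mathrm{vol}(U)/\tau_j^{|U|}$. Here $\mathrm{vol}(U)$ is the $|U|$-dimensional volume of the parallelepiped spanned by $U$, and $\mathrm{vol}(\emptyset)=1$. Let $E_j=\mathrm{span}\,U_j$ and $d_j=|U_j|$. Neither adding nor removing a vector can increase the objective, so

(a) every point of $D_j$ is within distance $\tau_j$ of $E_j$;

(b) every $u\in U_j$ is at distance at least $\tau_j$ from the span of $U_j\setminus\{u\}$.

We first show that

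$$\sum_jd_j\ge n/2 .\tag{4}$$

The ball of radius $Q^{j+1}$ in $E_j$ has a $\tau_j$-net with at most $(1+8Q)^{d_j}\le Q^{2d_j}$ points. By (a), $D_j$ can be split into at most $Q^{2d_j}$ sets of diameter at most $4\tau_j=Q^j$.

Now let $B=\{0,\dots,Q\}^n$. A subset of $B$ of diameter at most $Q^{j+1}$ lies in a translate of $D_j$, so it can be split in the same way. Start with $j$ so large that $B$ itself qualifies, and split repeatedly, decreasing $j$, until all parts are single points. This gives $Q^n\le|B|\le\prod_jQ^{2d_j}$, which proves (4).

Next, fix $j$ with $d_j\ge1$, and let $u_i$ be the vectors that Lemma 2 gives for $E_j$. For each power of two $\rho\in[Q^{j+2},Q^{j+3})$, write $2\rho u_i=\sum_{u\in U_j}c_uu$. Rounding the coefficients to the nearest integers gives a vector $v_i\in\mathbb Z^n$ with

$$\|v_i-2\rho u_i\|\le d_jQ^{j+1}\le\rho/d_j .$$

So the $v_i$ form a system at scale $\rho$. By (b), $|c_u|\tau_j\le|2\rho u_i|_J\le2\rho\sqrt n$. Hence $|c_u|\le8\sqrt nQ^3$, and

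$$\|v_i\|_\infty\le n(8\sqrt nQ^3+1)Q\le9Q^5 .$$

The scales used for different $j$ lie in disjoint intervals, so these systems together form a ladder. By (4), its size is at least $(n/4)\log_2Q$. Discard vectors until the size is $\lceil(n/4)\log_2Q\rceil$, which is at most $Q$. The mass is then at most $9Q^6\le Q^7$. □

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every norm on $\mathbb R^n$ with Dvoretzky dimension $k$ and every $M\ge n^{C_0}$,*

$$S_X(\epsilon,\delta,M)=\Omega\Big(\min\Big\{n,\ \frac nk\cdot\frac\lambda{\epsilon^2}\Big\}\log M\Big).$$

*Proof.* We may assume $\lambda\le5n$, since the minimum already equals $n$ when $\lambda=5n$. Let $Q$ be the largest power of two not exceeding $M^{1/8}$. Take the ladder of Lemma 4 as the levels of AUG-BIAS, with

$$T=\lceil4\Delta^2\rceil=O(n),\qquad\beta=\Delta/\sqrt T\le1/2 .$$

Suppose that an algorithm uses $S$ bits. Player $j$ resumes it from the previous message, feeds it $\sum_{w\in\mathcal V}\xi_w^jw$ with one update per coordinate, and writes down its state. Charlie, holding $v\in V_\ell$, cancels the contribution of the levels above $\ell$ and adds $\lceil t\sqrt T\rceil v$. If $C_0$ is large enough, all coordinates stay bounded by $(T+\lceil t\sqrt T\rceil)Q^7\le Q^8\le M$.

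Let $b=0$ under $\mu$ and $b=1$ under $\mu_v$. The final vector, divided by $\rho_\ell\sqrt T$, equals $W+(t+b\Delta+Z)\,v/\rho_\ell$, where

$$W=\frac1{\rho_\ell\sqrt T}\sum_{j=1}^T\ \sum_{w\in V_{\le\ell}\setminus\{v\}}\xi_w^jw,\qquad Z=\frac{\lceil t\sqrt T\rceil}{\sqrt T}-t+\frac1{\sqrt T}\sum_{j=1}^T(\xi_v^j-b\beta).$$

We check the hypotheses of Lemma 3. The law of $W$ does not depend on $b$, and $1\le\|v/\rho_\ell\|\le K$. By Hoeffding's inequality, $|Z|\le3\sqrt\lambda$ with probability at least $1-\delta$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, so

$$\mathbb E\|W\|\le\sqrt{\pi/2}\sum_{h\le\ell}K\sqrt k\,\rho_h/\rho_\ell\le3K\sqrt k .$$

For any real array $a=(a_w^j)$, Definition 1 and the Cauchy–Schwarz inequality give

$$\Big\|\sum_j\sum_{w\in V_{\le\ell}}a_w^jw\Big\|\le K\Big(T\sum_{h\le\ell}\rho_h^2\Big)^{1/2}|a|\le2K\rho_\ell\sqrt T\,|a| .$$

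Thus $\|W+y\|$ is a convex $2K$-Lipschitz function of the signs, and Lemma 1 gives the required concentration.

By Lemma 3, Charlie solves AUG-BIAS with error $3\delta$. Theorem 1 gives $TS\ge|\mathcal V|\lambda/(4\beta^2)$, that is, $S\ge|\mathcal V|\lambda/(4\Delta^2)$. Since $|\mathcal V|=\Omega(n\log M)$, the theorem follows from (3). □

## 5 Lower Bound for Linear Sketches

The following lemma is the $\chi^2$ argument of [ANPW13], with a random sign on the spike.

**Lemma 5.** *Let $P$ be an orthogonal projection on $\mathbb R^N$ of rank at most $s$, where $s\ge1$. Let $h$ be uniform on $\{\pm ae_1,\dots,\pm ae_N\}$. If $d_{TV}(Pg,P(g+h))\ge3/4$, then $s\ge N\ln(9s)/(4a^2)$.*

*Proof.* Put $\alpha=4s/N$ and $G=\{i:P_{ii}\le\alpha\}$, so that $|G|\ge3N/4$. After conditioning the position of the spike to lie in $G$, the distance is still at least $1/2$. For $i,j\in G$ we have $|P_{ij}|\le\alpha$. Also, $\sum_{i,j}P_{ij}^2\le s$. Part 4 of Proposition 1 and the power series of $\cosh$ give

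$$1\le\frac1{|G|^2}\sum_{i,j\in G}\big(\cosh(a^2P_{ij})-1\big)\le\frac{e^{a^2\alpha}}{|G|^2\alpha^2}\sum_{i,j}P_{ij}^2\le\frac{e^{a^2\alpha}}{9s}.$$

Taking logarithms proves the lemma. □

**Theorem 3.** *For every norm on $\mathbb R^n$ with Dvoretzky dimension $k$,*

$$s_X(\epsilon,\delta)=\Omega\Big(\min\Big\{n,\ \frac nk\Big(\frac\lambda{\epsilon^2}+\log\frac nk\Big)\Big\}\Big).$$

*Proof.* By Lemma 2, there is a matrix $V$ whose $N=\lceil n/2\rceil$ columns form a system at scale 1. Given a sketch $A$ with $s$ rows, let $P$ be the orthogonal projection onto the row space of $AV$. The estimate of $\|Vz\|$ is a function of $(R,Pz)$.

Choose $i$ with $\mathbb EP_{ii}\le s/N$, and let $z=g+(t+b\Delta)e_i$. Lemmas 1 and 3, with $W=Vg$ and $Z=0$, show that $(R,Pz)$ determines $b$ with error at most $3\delta$. The divergence between its two laws is $\Delta^2\,\mathbb EP_{ii}/2$. Hence $\lambda/2\le\Delta^2s/(2N)$, and (3) gives $s=\Omega(\min\{n,n\lambda/(k\epsilon^2)\})$.

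For the other term, let $a=50K\sqrt k$ and take $h$ as in Lemma 5. With probability at least $9/10$ we have $\|Vg\|\le10K\sqrt k$, and then $\|V(g+h)\|\ge40K\sqrt k$. Since $\epsilon\le1/2$, the sketch distinguishes $z=g$ from $z=g+h$ with advantage at least $1-2(1/10+\delta)\ge3/4$. Fix a value of $R$ that retains this advantage. Lemma 5 gives $s=\Omega((n/k)\ln(9s))$. In particular $s=\Omega(n/k)$, and substituting this back gives $s=\Omega((n/k)\log(n/k))$. □

## 6 Norms Attaining the Bounds

Let $256\ln n\le k\le n$ and $w=\lfloor k/128\rfloor$. Split $x$ into $m=\lceil n/w\rceil=O(n/k)$ blocks $x^{(1)},\dots,x^{(m)}$, each with at most $w$ coordinates. The bounds of $O(n\log M)$ bits and $n$ rows are trivial, so only the other terms in (1) and (2) need proof.

**Lemma 6.** *Suppose that a norm satisfies $\frac12\max_jc_j|x^{(j)}|\le\|x\|\le\max_jc_j|x^{(j)}|$ for some weights $c_j>0$. Then its Dvoretzky dimension is at most $k$.*

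*Proof.* Suppose $|x|_E\le\|x\|\le2|x|_E$ on a subspace $E$ of dimension $d$, and let $g$ be standard Gaussian in $(E,|\cdot|_E)$. On $E$, the map $x\mapsto c_jx^{(j)}$ has rank at most $w$ and operator norm at most 4. So $c_j|g^{(j)}|$ has mean at most $4\sqrt w$ and is a 4-Lipschitz function of $g$. Gaussian concentration gives

$$\sqrt{d/2}\le\mathbb E|g|_E\le\mathbb E\max_jc_j|g^{(j)}|\le4\sqrt w+4\sqrt{2\ln m}.$$

Therefore $d\le64w+128\ln m\le k$. □

**Theorem 4.** *For $256\ln n\le k\le n$ and $M\ge n$, there is a norm with $k(X)\le k$ and $S_X(\epsilon,\delta,M)=O((n/k)\epsilon^{-2}\lambda\log M)$ for all $\epsilon,\delta$.*

*Proof.* Take $\|x\|=\max_j(nM)^j|x^{(j)}|$, to which Lemma 6 applies. On $\{-M,\dots,M\}^n$, the maximum is attained at the last nonzero block. Run the $F_2$ algorithm of [AMS99] on each block, using $O(\epsilon^{-2}\lambda\log M)$ bits per block. It always returns zero on a zero block. Answer using the last block with a nonzero estimate, or answer zero if there is none. The answer is correct whenever the estimate for the last nonzero block is correct. □

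Theorems 2 and 4 prove (1). Weighting the blocks does not help over the reals, so (2) requires a different norm.

**Theorem 5.** *For $256\ln n\le k\le n$ and each $\epsilon,\delta$, there is a norm with $k(X)\le k$ and $s_X(\epsilon,\delta)=O((n/k)(\epsilon^{-2}\lambda+\log(n/k)))$.*

*Proof.* For a large absolute constant $C$, put

$$\eta=\epsilon/20,\qquad r=\lceil C(\lambda/\eta^2+\ln m)\rceil,\qquad q=2\log_2r,\qquad\Phi(y)=(y-1)_+^q .$$

Write $a_j=|x^{(j)}|$ and define

$$\|x\|=\inf\Big\{\sigma>0:\ \sum_j\Phi(a_j/\sigma)\le1\Big\}.$$

This is a norm because $\Phi$ is convex and nondecreasing. It lies between $\frac12\max_ja_j$ and $\max_ja_j$, so Lemma 6 applies.

*The sketch.* Measure each block with $r$ Gaussian rows, and let $\hat a_j=a_je^{Z_j}$ be the root mean square of the results. Next, form $\lfloor m/r\rfloor$ groups of $r$ blocks, leaving fewer than $r$ blocks ungrouped. Choose one block uniformly and independently from each group, and call the chosen set $J$. Measure each block of $J$ with $r^2$ further Gaussian rows, obtaining $\tilde a_j=a_je^{Z_j'}$. If $a_j=0$, set $Z_j=Z'_j=0$. There are at most $2mr$ rows in all, as required.

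The Chernoff bound for $\chi^2$ variables gives

$$\Pr\{|Z_j|>z\}\le2e^{-rz^2/2}\qquad(0<z\le1),\tag{5}$$

and likewise for $Z_j'$ with $r^2$ in place of $r$. Let $\mathcal E$ be the event that $|Z_j|\le1/10$ for all $j$ and $|Z'_j|\le\eta$ for all $j\in J$. Since $r\eta^2\ge1$, a union bound gives $\Pr\{\mathcal E\}\ge1-\delta/2$.

*The estimator.* Split $\Phi$ into the nondecreasing functions $\Phi_0=\min\{\Phi,r^{-2}\}$ and $\Phi_1=\Phi-\Phi_0$. Output $\inf\{\sigma>0:\hat F(\sigma)\le1\}$, where

$$\hat F(\sigma)=r\sum_{j\in J}\Phi_0(\tilde a_j/\sigma)+\sum_{j=1}^m\Phi_1(\hat a_j/\sigma).$$

We use the following lemma, which is proved in Appendix A.

**Lemma 7.** *Fix $y\in[0,\infty)^m$ with $F=\sum_j\Phi(y_j)>0$, and let $G(y)=r\sum_{j\in J}\Phi_0(y_j)+\sum_j\Phi_1(y_je^{Z_j})$. On $\mathcal E$, outside a further event of probability at most $\delta/4$,*

$$(1-\eta)e^{-q\eta}F-2\eta\le G(y)\le(1+\eta)e^{q\eta}F+2\eta .$$

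The output is zero when $x=0$. Otherwise we may assume by homogeneity that $\|x\|=1$, so that $\sum_j\Phi(a_j)=1$. We have $\Phi(cy)\le c^q\Phi(y)$ for $0<c\le1$, and the reverse inequality for $c\ge1$. Apply Lemma 7 to $y=e^{-7\eta}a$ and $y=e^{7\eta}a$. By monotonicity, with probability at least $1-\delta$,

$$\hat F(e^{8\eta})\le G(e^{-7\eta}a)\le(1+\eta)e^{-6q\eta}+2\eta<1,$$

$$\hat F(e^{-8\eta})\ge G(e^{7\eta}a)\ge(1-\eta)e^{6q\eta}-2\eta>1,$$

where we used $q\ge1$ and $\eta\le1/40$. The output thus lies in $[e^{-8\eta},e^{8\eta}]\subseteq[1-\epsilon,1+\epsilon]$. □

Theorems 3 and 5 prove (2).

## A Proof of Lemma 7

Let $F_0=\sum_j\Phi_0(y_j)$ and $G'=F_0+\sum_j\Phi_1(y_je^{Z_j})$. The sum $r\sum_{j\in J}\Phi_0(y_j)$ has independent terms in $[0,1/r]$. Its mean $\nu$ lies in $[F_0-1/r,F_0]$, because fewer than $r$ blocks are ungrouped. By Bernstein's inequality, the sum is within $\eta(1+\nu)$ of $\nu$ except with probability $2e^{-r\eta^2/3}$. Since $1/r\le\eta$ and $\nu\le G'$, we then have

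$$|G(y)-G'|\le\eta G'+2\eta .\tag{6}$$

We next claim that for $u\ge0$ and $|z|\le1/10$,

$$e^{-6q|z|}\Phi(u)\le\Phi_0(u)+\Phi_1(ue^z)\le e^{6q|z|}\Phi(u).\tag{7}$$

Since $\Phi(3/2)=r^{-2}$, the function $\Phi_1$ vanishes on $[0,3/2]$. So if $u\le1.35$, the middle expression equals $\Phi(u)$. If $u>1.35$, it lies between $\Phi(u)$ and $\Phi(ue^z)$. In that case $ue^z>1.2$, so $\frac d{dz}\ln\Phi(ue^z)=q\,ue^z/(ue^z-1)$ lies in $[0,6q]$. This proves (7).

Put $\pi_j=\Phi(y_j)/F$, $\zeta_j=\min\{|Z_j|,1/10\}$ and $\Psi=\sum_j\pi_je^{6q\zeta_j}$. On $\mathcal E$, (7) and Jensen's inequality give

$$F/\Psi\le G'\le F\Psi .\tag{8}$$

By (5), $\mathbb Ee^{r\zeta_j^2/4}\le3$. Let $h=r\eta/(72q)$. Since $r\eta\ge\sqrt{Cr}$, we have $h\ge1$ for large $C$. Using $6\zeta_j\le\eta/2+18\zeta_j^2/\eta$ and convexity,

$$\mathbb E\Psi^h\le e^{hq\eta/2}\sum_j\pi_j\,\mathbb Ee^{r\zeta_j^2/4}\le3e^{hq\eta/2}.$$

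Markov's inequality gives $\Pr\{\Psi>e^{q\eta}\}\le3e^{-r\eta^2/144}$. Since $r\eta^2\ge C\lambda$, the two exceptional probabilities add up to at most $\delta/4$. The lemma follows from (6) and (8). □

## B Application to Cascaded Moments

For a matrix $A$ with rows $A_i$, let $\ell_p(\ell_q)(A)=(\sum_i\|A_i\|_q^p)^{1/p}$, where $\|A_i\|_0$ counts the nonzero entries of $A_i$.

**Corollary 1.** *Fix $2\le p,q<\infty$. Let $L$ be any injective linear map from $\mathbb R^n$ to the $n_1\times n_2$ matrices, and let $M\ge n^{C_0}$. Then $(\epsilon,\delta)$-estimating $\ell_p(\ell_q)(Lx)$ in one pass takes*

$$\Omega_{p,q}\Big(\min\Big\{n,\ \frac n{n_1^{2/p}n_2^{2/q}}\cdot\frac\lambda{\epsilon^2}\Big\}\log M\Big)\ \text{ bits.}$$

*Proof.* Write $\|x\|=\ell_p(\ell_q)(Lx)$. Suppose $|x|_E\le\|x\|\le2|x|_E$ on a subspace $E$, and let $g$ be standard Gaussian in $E$. Every entry of $Lg$ is a centered Gaussian of variance at most 4. With $h=\max\{p,q\}$, the power mean inequality gives

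$$\sqrt{\tfrac12\dim E}\le\mathbb E\|g\|\le n_1^{1/p}n_2^{1/q}\max_{i,j}\big(\mathbb E|(Lg)_{ij}|^h\big)^{1/h}\le2\sqrt h\,n_1^{1/p}n_2^{1/q}.$$

Now apply Theorem 2. □

Taking $L$ to be the identity gives the bound for cascaded norms. Taking $n_1=n$ and $n_2=1$ shows that the bound of [LW13] for $F_p$ survives every invertible change of variables, whatever its condition number.

**Theorem 6.** *Let $n\ge4$, let $\epsilon$ be at most a small absolute constant, and let $d\ge\max\{\sqrt n,\epsilon^{-2}\}$ and $M\ge2$. In one pass, $(\epsilon,1/3)$-estimating $\ell_2(\ell_0)$ of an $n\times d$ matrix takes $\Omega(\sqrt n/\epsilon^2)$ bits, and $\sqrt n\,\epsilon^{-2}\log^{O(1)}(ndM)$ bits suffice.*

*Proof.* We may assume that the failure probability is $1/100$. Let $x$ be a uniform sign matrix, and let $\Pi$ be the $S$-bit state after $x$ is inserted. Obtain $y$ from $x$ by replacing each entry with zero independently with probability $\rho=n^{-1/2}$. For a row $i$, put $U_i=(R,\Pi,y_{-i})$, where a negative subscript omits a row or an entry.

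We first show that $I(y_i;U_i)\ge\gamma^{-2}$, where $\gamma=C\epsilon\le1$ for a large constant $C$. Fill the zeros of $y_i$ with fresh uniform signs to get $y'$. Flip each entry of $y'$ independently with probability $(1-b\gamma)/2$ to get $z$, where $b\in\{0,1\}$. Given $(U_i,z)$, continue the stream by subtracting $z$ from row $i$ and $y_{-i}$ from the other rows.

Row $i$ now has $\mathrm{Bin}(d,(1-b\gamma(1-\rho))/2)$ nonzero entries. The other rows have independent $\mathrm{Bin}(d,\rho)$ counts. Since $\rho d\ge1$, the sum $\Sigma$ of their squares has mean at most $2d^2$ and variance $O(n\rho^3d^3)=O(d^3)$. By Chebyshev's inequality and $d\ge\epsilon^{-2}$, with probability at least $0.98$ the squared estimate equals

$$\mathbb E\Sigma+\tfrac14d^2\big(1-b\gamma(1-\rho)\big)^2\pm O(\epsilon d^2).$$

For large $C$ this determines $b$. The law of $(U_i,z)$ for $b=0$ is the product of its marginals for $b=1$. So Proposition 1 gives $I(z;U_i)\ge1$ when $b=1$.

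The strong data processing inequality for independent uniform signs [AGKN13] states that $I(z;U)\le\gamma^2I(y';U)$ whenever $U\to y'\to z$ is a Markov chain. Hence $I(y_i;U_i)\ge I(y';U_i)\ge\gamma^{-2}$.

Now let $e$ range over all entries. The chain rule, the independence of the entries and data processing give

$$\sum_iI(y_i;U_i)\le\sum_eI(x_e;\Pi\mid R,y_{-e})=\frac1\rho\sum_eI(x_e;\Pi\mid R,y)\le\frac S\rho .$$

The equality holds because $y_e$ reveals $x_e$ except on an independent event of probability $\rho$. The last step uses the independence of the entries of $x$ given $(R,y)$. Therefore $S\ge\rho n/\gamma^2=\Omega(\sqrt n/\epsilon^2)$.

The upper bound is a standard sampling argument; compare [JW09]. We have $\ell_2(\ell_0)(A)^2=\|A\|_0^2\sum_i\pi_i^2$, where $\pi_i=\|A_i\|_0/\|A\|_0$. Estimate $\|A\|_0$ by [KNW10b], and draw $h$ independent nonzero entries by [JST11], at polylogarithmic cost each. The fraction of pairs of samples that share a row has mean $\sum_i\pi_i^2$ and relative variance $O(n/h^2+\sqrt n/h)$. So $h=O(\sqrt n/\epsilon^2)$ suffices. □
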